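# Monotonicity of Parallel Dual-Decomposition via Pairwise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-decomposition bounds the best score of a conditional random field (CRF) by a sum of tractable sub-problems. Wang et al. showed that averaging max-marginals at all locations simultaneously never increases this bound, when the step-size is the reciprocal of the size of the largest sub-problem. Their proof analyzes a single-location update by linear programming duality and then applies Jensen's inequality. Here we prove the theorem directly from the definition of a max-marginal. We bound the new score of one labeling and observe that the correction terms cancel in pairs. The smoothed-max version follows from the same cancellation. Both proofs allow a larger step-size than the original theorem, and we show that this step-size is best possible for every decomposition.

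## 1. Introduction

Dual-decomposition [5, 9] is a standard approach to maximum-a-posteriori (MAP) inference in CRFs. It splits the graph into trees, solves each tree exactly, and moves unary scores between trees to lower the resulting upper bound. A classical move equalizes the max-marginals of the trees that meet at one location [3, 4]. Making this move everywhere at once suits parallel hardware. However, a change at one location alters the max-marginals at the others, so the moves must be damped [8, 10, 14].

Wang, Lokhande, Singh, Kording and Yarkony [13] use such a parallel update as a trainable layer on top of a convolutional network. Their main theorem [13, Theorem 3.2] states that the update is monotone with step-size $1/n$, where $n$ is the largest number of vertices in a sub-problem. To prove it, they first show that the single-location move is optimal by dualizing a linear program. They then compare the parallel move with a mixture of single-location moves. For the smoothed-max operator [13, Theorem A.2], they replace the first stage with a separate Lagrangian argument.

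Here we bypass the single-location move. The parallel update consists of transfers between pairs of trees. We bound the effect of a transfer on one tree by the difference of the two trees' optimal values, and its effect on the other tree by the opposite difference.

We make three contributions:

1. We prove the monotonicity theorem with one chain of inequalities. The proof uses no coordinate-optimality lemma, no duality and no appeal to Jensen's inequality.
2. We obtain the smoothed-max theorem from the same cancellation, using one identity and the convexity of log-sum-exp.
3. We determine the exact range of non-negative step-sizes for which monotonicity is guaranteed. On the grids of [13] it ends at $4/(3n)$.

## 2. Pairwise CRFs

Let $G=(V,E)$ be a finite graph and $\mathcal L$ a finite set of labels. Given real unary potentials $\psi_i$ and pairwise potentials $\phi_{ij}$, the MAP problem is

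$$
\max_{x\in\mathcal L^V}\ \sum_{i\in V}\psi_i(x_i)+\sum_{ij\in E}\phi_{ij}(x_i,x_j). \tag{1}
$$

In [13] the potentials are the outputs of a network. They are fixed during inference, and we treat them as arbitrary. We write labelings directly, in place of the equivalent indicator vectors used there.

## 3. Dual-Decomposition for MAP Inference

### 3.1. Dual Objective and Max-Marginals

Let $\mathcal T$ be a finite family of trees $t=(V^t,E^t)$ in $G$, with every vertex in at least one tree and every edge in exactly one. Write $\mathcal T(i)$ for the set of trees containing $i$, and put $d_i=|\mathcal T(i)|$. The dual variables are unary potentials $\psi_i^t$ satisfying

$$
\sum_{t\in\mathcal T(i)}\psi_i^t=\psi_i,\qquad \forall i\in V. \tag{2}
$$

Sub-problem $t$ gives a labeling $x\in\mathcal L^{V^t}$ the score

$$
f^t(x)=\sum_{i\in V^t}\psi_i^t(x_i)+\sum_{ij\in E^t}\phi_{ij}(x_i,x_j). \tag{3}
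$$

Its max-energy and max-marginals are

$$
\mu^t=\max_x f^t(x),\qquad \mu_i^t(l)=\max_{x:\,x_i=l}f^t(x).
$$

The dual objective is $D=\sum_{t\in\mathcal T}\mu^t$, which is an upper bound on Eq. (1). By definition,

$$
f^t(x)\ \le\ \mu_i^t(x_i)\ \le\ \mu^t. \tag{4}
$$

This is the only property of max-marginals that we need.

### 3.2. Monotonicity of the Fixed-Point Update

For a step-size $\alpha\ge0$, the update of [13] replaces all dual variables simultaneously by

$$
\hat\psi_i^t(l)=\psi_i^t(l)-\alpha\Big(\mu_i^t(l)-\frac1{d_i}\sum_{s\in\mathcal T(i)}\mu_i^s(l)\Big). \tag{5}
$$

Hats denote quantities after the update. The increments at each location sum to zero, so Eq. (2) is preserved.

With $w_i=\alpha/d_i$, Eq. (5) adds $w_i(\mu_i^s-\mu_i^t)$ to $\psi_i^t$ for each other tree $s$ through $i$. We record these transfers and their total weight as

$$
\mathcal N(t)=\{(i,s): i\in V^t\cap V^s,\ s\ne t\},\qquad
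W^t=\sum_{(i,s)\in\mathcal N(t)}w_i=\alpha\sum_{i\in V^t}\Big(1-\frac1{d_i}\Big).
$$

Note that $W^t\le\alpha|V^t|$.

**Theorem 3.1.** *If $W^t\le1$ for every $t\in\mathcal T$, then update (5) does not increase $D$. In particular, this holds for $\alpha=1/\max_{t}|V^t|$.*

*Proof.* Fix a tree $t$ and a labeling $x$ of it, and let $g=\mu^t-f^t(x)\ge0$. By Eq. (4), $\mu_i^s(x_i)\le\mu^s$ and $\mu_i^t(x_i)\ge\mu^t-g$. Therefore

$$
\begin{aligned}
\hat f^t(x)&=f^t(x)+\sum_{(i,s)\in\mathcal N(t)}w_i\big(\mu_i^s(x_i)-\mu_i^t(x_i)\big)\\
&\le\mu^t-g+\sum_{(i,s)\in\mathcal N(t)}w_i\,(\mu^s-\mu^t+g)\\
&\le\mu^t+\sum_{(i,s)\in\mathcal N(t)}w_i\,(\mu^s-\mu^t),
\end{aligned} \tag{6}
$$

where the last step drops $(W^t-1)g\le0$. Now maximize over $x$ and sum over $t$. The term indexed by $(i,s)\in\mathcal N(t)$ cancels the term indexed by $(i,t)\in\mathcal N(s)$, leaving $\sum_t\hat\mu^t\le\sum_t\mu^t$. ∎

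The second sentence of the theorem is [13, Theorem 3.2]. The proof does not use the tree structure, so the pairwise sum in Eq. (3) may be replaced by any fixed real function of $x$.

We now compare this with earlier arguments. The linear program in [13] can be avoided by a standard observation (cf. [6, 9]): a sum of maxima is at least the maximum of the sum, with equality when the summands coincide. Even after this shortcut, that route has three stages. One must analyze the single-location move, express the parallel move in each tree as a mixture of such moves, and apply convexity of the max-energy. Eq. (6) replaces all three and never considers an intermediate dual point.

The closest earlier idea is to divide max-marginals by the number of variables. It appears in MPLP [2], in the tree block update of Sontag and Jaakkola [10], and in the "naive minorant" of Shekhovtsov et al. [8], who explain it by splitting a chain into equal copies. These constructions concern different updates, but they rest on the left inequality of Eq. (4), and our use of that inequality is indebted to them. The difference here is that we estimate each transfer $\mu_i^s-\mu_i^t$ as a whole. This makes copies and surrogate functions unnecessary. It also explains the factor $1-1/d_i$, since the transfer from a tree to itself is zero and uses none of the step-size.

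### 3.3. The Largest Monotone Step-Size

Suppose that some vertex is shared, as otherwise the update does nothing. Theorem 3.1 covers all step-sizes up to

$$
\alpha^*=\Big(\max_{t\in\mathcal T}\sum_{i\in V^t}\big(1-1/d_i\big)\Big)^{-1}. \tag{7}
$$

Let $n=\max_t|V^t|$. A grid split into rows and columns has $d_i=2$, so $\alpha^*=2/n$. The stride 1 and stride 2 chains of [13] give $d_i=4$, so $\alpha^*=4/(3n)$. In Sec. B we show that, with at least two labels, every larger step-size increases the objective for some potentials. We are not aware of an earlier statement of this threshold.

## 4. Dual-Decomposition with Smoothed-Max Operator

To make the update differentiable, Wang et al. use the smoothed-max operator of [7]. For $\gamma>0$ and a real function $h$ on a finite set, it is

$$
S(h)=\gamma\log\sum_x e^{h(x)/\gamma}.
$$

The smoothed energies and marginals are

$$
\nu^t=S(f^t),\qquad \nu_i^t(l)=\gamma\log\sum_{x:\,x_i=l}e^{f^t(x)/\gamma}, \tag{8}
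$$

and the objective becomes $D_\gamma=\sum_t\nu^t$. The *smoothed update* is Eq. (5) with $\nu$ in place of $\mu$. It is monotone for the same step-sizes, as we prove in Sec. A.

**Relation to Marginal Inference.** Up to scaling, $D_\gamma$ is a tree-reweighted bound on a log-partition function [12]. Meltzer et al. [6] treat sum and max bounds together by showing that suitable consistency conditions imply block optimality. Our argument needs no consistency or optimality condition in either case.

## 5. Conclusion

We proved the monotonicity of parallel marginal averaging, for both max and smoothed-max, by bounding each sub-problem separately and canceling the corrections in pairs. The same argument gives the largest step-size for which the guarantee holds. Like the original theorem, our result concerns the objective and does not assert that the iterates converge. It would be interesting to know whether the convergence analysis of sequential averaging in [11] extends to this update, and whether the cancellation simplifies the analysis of deferred averaging [1].

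## References

[1] A. Abbas and P. Swoboda. FastDOG: Fast discrete optimization on GPU. In *Proc. of CVPR*, 2022.

[2] A. Globerson and T. Jaakkola. Fixing max-product: Convergent message passing algorithms for MAP LP-relaxations. In *Proc. of NIPS*, 2007.

[3] J. K. Johnson, D. M. Malioutov, and A. S. Willsky. Lagrangian relaxation for MAP estimation in graphical models. In *Proc. of the Allerton Conference*, 2007.

[4] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28(10):1568–1583, 2006.

[5] N. Komodakis, N. Paragios, and G. Tziritas. MRF optimization via dual decomposition: Message-passing revisited. In *Proc. of ICCV*, 2007.

[6] T. Meltzer, A. Globerson, and Y. Weiss. Convergent message passing algorithms: a unifying view. In *Proc. of UAI*, 2009.

[7] A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. In *Proc. of ICML*, 2018.

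[8] A. Shekhovtsov, C. Reinbacher, G. Graber, and T. Pock. Solving dense image matching in real-time using discrete-continuous optimization. arXiv:1601.06274, 2016.

[9] D. Sontag, A. Globerson, and T. Jaakkola. Introduction to dual decomposition for inference. In *Optimization for Machine Learning*. MIT Press, 2011.

[10] D. Sontag and T. Jaakkola. Tree block coordinate descent for MAP in graphical models. In *Proc. of AISTATS*, 2009.

[11] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Proc. of ICML*, 2024.

[12] M. J. Wainwright, T. Jaakkola, and A. S. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51(7):2313–2335, 2005.

[13] S. Wang, V. Lokhande, M. Singh, K. Kording, and J. Yarkony. End-to-end training of CNN-CRF via differentiable dual-decomposition. arXiv:1912.02937, 2019.

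[14] J. Yarkony, C. Fowlkes, and A. Ihler. Covering trees and lower-bounds on quadratic assignment. In *Proc. of CVPR*, 2010.

## A. Monotonicity of the Fixed-Point Update with Smoothed-Max

We use the textbook fact that $S$ is convex. For completeness, take functions $h_k$ and weights $\lambda_k\ge0$ summing to one. Convexity of the exponential gives

$$
e^{\sum_k\lambda_k(h_k(x)-S(h_k))/\gamma}\le\sum_k\lambda_k\,e^{(h_k(x)-S(h_k))/\gamma}.
$$

The right side sums over $x$ to one, so $S(\sum_k\lambda_kh_k)\le\sum_k\lambda_kS(h_k)$.

**Theorem A.1.** *Let $\gamma>0$. If $W^t\le1$ for every $t\in\mathcal T$, then the smoothed update does not increase $D_\gamma$. In particular, this holds for $\alpha=1/\max_t|V^t|$.*

*Proof.* Fix $t$. For $(i,s)\in\mathcal N(t)$, put $h_{is}(x)=f^t(x)+\nu_i^s(x_i)-\nu_i^t(x_i)$. Grouping the labelings by the value $l$ of $x_i$ and using Eq. (8), we get

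$$
S(h_{is})=\gamma\log\sum_{l\in\mathcal L}e^{\nu_i^t(l)/\gamma}\,e^{(\nu_i^s(l)-\nu_i^t(l))/\gamma}=\nu^s.
$$

The updated score is the convex combination $\hat f^t=(1-W^t)f^t+\sum_{(i,s)\in\mathcal N(t)}w_ih_{is}$. Hence

$$
\hat\nu^t\le\nu^t+\sum_{(i,s)\in\mathcal N(t)}w_i\,(\nu^s-\nu^t).
$$

When we sum over $t$, the corrections cancel in pairs as in Theorem 3.1. ∎

The last sentence of the theorem is [13, Theorem A.2].

## B. Tightness of the Step-Size

This section is not needed for the proofs above. It shows that Eq. (7) cannot be improved.

**Theorem B.1.** *Fix a decomposition as in Sec. 3.1 with $|\mathcal L|\ge2$, and a step-size such that $W^t>1$ for some tree $t$. Then there are potentials and feasible dual variables for which update (5) increases $D$. For every $\gamma>0$, the same is true of the smoothed update and $D_\gamma$.*

*Proof.* Call two of the labels $0$ and $1$, and write $\mathbf 0,\mathbf 1$ for the corresponding constant labelings. Set all potentials of the trees other than $t$ to zero. On $t$, using $[\cdot]$ for an indicator, set

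$$
\psi_i^t(l)=-\frac{[l\ne0]}{|V^t|},\qquad \phi_{ij}(l,l')=-[l\ne l'].
$$

Define $\psi_i$ by Eq. (2). Then $f^t(\mathbf 0)=0$ and $f^t(\mathbf 1)=-1$. Since $t$ is connected, every labeling other than $\mathbf 0$ scores at most $-1$. It follows that $D=0$, that $\mu_i^t(0)=0$ and $\mu_i^t(1)=-1$ for all $i\in V^t$, and that all max-marginals of the other trees vanish.

The update changes no potential at label $0$, so $\hat\mu^s\ge0$ for every $s\ne t$. Also $\hat\mu^t\ge\hat f^t(\mathbf 1)=W^t-1>0$. Thus $\hat D>D$.

For the smoothed case, note that a smoothed-max of $m$ numbers differs from their maximum by at most $\gamma\log m$. As $\gamma\to0$, the smoothed update of this example therefore tends to update (5), and $\hat D_\gamma-D_\gamma$ tends to $\hat D-D>0$. So the smoothed objective increases for some $\gamma_0>0$. Multiplying all potentials and the smoothing parameter by $c>0$ multiplies all marginals, increments and energies by $c$. Taking $c=\gamma/\gamma_0$ gives an example for any prescribed $\gamma$. ∎
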